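\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\X}{\mathcal X}

\title{Optimal Adaptive Search with R\'enyi Entropy Objectives of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locating an object from noisy measurements is a basic task of sensor management. Ding and Casta\~n\'on showed that a multi-region sensor can lower the expected Shannon entropy of the posterior by exactly the channel capacity per stage, and noted that their analysis does not carry over to R\'enyi entropy. We find the optimal rate for every R\'enyi order $\alpha\in(0,\infty]$ and every error model with finitely many outputs. The rate has a single-letter formula, and it equals the capacity on a whole interval of orders, from an explicit critical order $\alpha_c<1$ up to one. For $\alpha>\alpha_c$ we determine the optimal $N$-stage cost up to an additive constant. For $\alpha\le\alpha_c$ we determine it up to $O(\sqrt N)$, and show that this remainder cannot be reduced in general. Below $\alpha_c$, every policy that is optimal for Shannon entropy loses an amount linear in $N$. For teams of Boolean sensors with positive error models, the individual rates add when $\alpha\ge1$, while for $\alpha<1$ the team can do strictly better than their sum.
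\end{abstract}

\section{Introduction}

Sensors used in surveillance, imaging and communication can often change their field of view after each measurement. Classical search theory allocates sensing effort in advance \cite{Stone}. Sensor management instead chooses each measurement from the current posterior distribution of the object, usually by optimizing a measure of information one stage ahead. Expected R\'enyi divergence is an established measure for this purpose \cite{KKH}. For a uniform prior, maximizing the expected R\'enyi divergence of the final posterior from the prior is the same as minimizing its expected R\'enyi entropy. Small orders penalize probability left scattered over a large area, and large orders reward a high peak.

For Shannon entropy the multistage problem is solved. Jedynak, Frazier and Sznitman \cite{JFS} treated one sensor asking yes/no questions, and Tsiligkaridis, Sadler and Hero \cite{TSH} treated teams. Ding and Casta\~n\'on \cite{DC} allowed a sensor to split the domain into $K$ regions under a general error model. Their main result is that the least expected entropy after $N$ stages is $H_1(p_0)-NC$, where $H_1(p_0)$ is the entropy of the prior and $C$ is the capacity of the error model. They point out that this depends on the choice of Shannon entropy, and that many of their optimality results would fail for R\'enyi entropy. Indeed, the one-stage gain then depends on the shape of the posterior, so the stages no longer separate.

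Later work on noisy search has concentrated on resolution, reliability and measurement-dependent noise; see \cite{KSJ,CJ} and the monograph \cite{ZH}. R\'enyi quantities also appear in coding with feedback through Arimoto's conditional entropy \cite{Arimoto,PV}. There the expectation is taken inside the logarithm, which gives a different criterion. We know of no earlier determination of the optimal expected R\'enyi entropy, or of its rate, for orders other than one.

In this paper, we extend the main result of \cite{DC} to all orders (Proposition \ref{prop:main}). Above order one, the optimal rate is the value of a concave program in two probability vectors. Below order one, it balances the speed at which information is gained against the speed at which unlikely regions lose probability. We construct policies that attain both rates. For Boolean sensors we also find, among the optimal policies of \cite{DC}, a single policy that is within a constant of optimal for each order in $(\alpha_c,1]$ at every horizon.

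Several ingredients come from feedback communication. The second speed above is the missed-detection exponent of unequal error protection, found at capacity by Borade, Nakibo\u glu and Zheng \cite{BNZ} and studied at all rates by Nakibo\u glu et al.\ \cite{NGZC}. Using one input symbol to signal an unlikely alternative goes back to Kudryashov \cite{Kud}. Our policy for $\alpha<1$ is a multi-region form of the sorted posterior matching of Chiu and Javidi \cite{CJ}, which builds on \cite{Horstein,SF}. Our policy for $\alpha>1$ uses independent labels, as does the dyadic policy of \cite{JFS}. The main new step in the analysis shows that sorting keeps the spread of the log-posterior bounded at all stages.

Section \ref{sec:single} treats a single multi-region sensor, and Section \ref{sec:team} treats teams of Boolean sensors. Section \ref{sec:num} gives numerical examples, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

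\section{Multi-Region Single-Sensor Search with R\'enyi Objectives}\label{sec:single}

\subsection{The Search Model}

The location $X$ has density $p_0$ on a compact set $\X\subset\mathbb R^d$ of volume $|\X|$. At stage $n$ the sensor chooses a \emph{sensing mode}, which is a measurable partition $(A_n^{(1)},\dots,A_n^{(K)})$ of $\X$. Let $Z_n$ be the label of the region containing $X$. Given $X$ and the past, the measurement $Y_n$ has distribution $f_{Z_n}$ on a finite set $\mathcal Y$. We assume that the rows $f_1,\dots,f_K$ are not all equal and that every output is possible under some row. The error model is \emph{positive} if $f_k(y)>0$ for all $k,y$.

For a probability vector $u$ on the labels, put $\eta_u=\sum_ku_kf_k$. The posterior density evolves by
\begin{equation}\label{eq:bayes}
p_{n+1}(x)=p_n(x)\frac{f_k(Y_{n+1})}{\eta_u(Y_{n+1})}\quad\text{for }x\in A^{(k)}_{n+1},
\qquad u_k=\int_{A^{(k)}_{n+1}}p_n .
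\end{equation}
As in \cite{DC}, we call $u$ the \emph{operating point}.

Logarithms are natural. The R\'enyi entropies of a density are
\[
H_\alpha(p)=\frac1{1-\alpha}\log\int p^\alpha,\qquad H_1(p)=-\int p\log p,\qquad H_\infty(p)=-\log\esssup p .
\]
They are nonincreasing in $\alpha$ and at most $\log|\X|$. We assume that $H_{\alpha\vee1}(p_0)$ is finite, where $\alpha\vee1=\max\{\alpha,1\}$. For $\alpha\le1$ this is the assumption of \cite{DC}. The optimal cost is
\[
V_\alpha^N(p_0)=\inf E[H_\alpha(p_N)],
\]
where the infimum is over policies that choose each mode from the past observations. External randomization does not lower the infimum, since one can fix a favorable realization of it.

Write $D$ for relative entropy, $I(u)=\sum_ku_kD(f_k\|\eta_u)$ for mutual information, and $C=\max_uI(u)>0$. We use three known facts.
\begin{itemize}
\item[(F1)] A stage with operating point $u$ lowers the expected Shannon entropy by $I(u)$, and $V_1^N(p_0)=H_1(p_0)-NC$ \cite[Propositions 2.1 and 2.2]{DC}.
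\item[(F2)] A vector $u^*$ maximizes $I$ if and only if $D(f_k\|\eta_{u^*})\le I(u^*)$ for all $k$. All maximizers have the same output distribution $\eta^*$, and it is strictly positive \cite[Section 4.5]{Gallager}.
\item[(F3)] Given finitely many atomless finite measures on $\X$ and a probability vector $w$, there is a partition whose $j$th part carries the fraction $w_j$ of each measure (Lyapunov's theorem; see \cite{DWW}).
\end{itemize}

\subsection{The Optimal Cost for All Orders}

For $\alpha\neq1$, the effect of a sensing mode also depends on its \emph{escort masses} $v_k=\int_{A^{(k)}_{n+1}}p_n^\alpha\big/\int p_n^\alpha$. Define
\[
\varphi_\alpha(u,v)=\frac1{\alpha-1}\sum_y\eta_u(y)\log\frac{\rho_v(y)}{\eta_u(y)^\alpha},
\qquad \rho_v=\sum_kv_kf_k^\alpha,
\qquad J(u)=\max_kD(\eta_u\|f_k),
\]
omitting terms with $\eta_u(y)=0$. For $\alpha<1$, let $\kappa=\alpha/(1-\alpha)$.

\begin{proposition}\label{prop:step}
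For $\alpha\in(0,\infty)\setminus\{1\}$, a stage with operating point $u$ and escort masses $v$ satisfies
\begin{equation}\label{eq:step}
H_\alpha(p_{n+1})-H_\alpha(p_n)=\frac1{1-\alpha}\log\frac{\rho_v(Y_{n+1})}{\eta_u(Y_{n+1})^\alpha},
\end{equation}
so the expected reduction is $\varphi_\alpha(u,v)$. If $\alpha<1$, then $\varphi_\alpha(u,v)\le\kappa J(u)$. If $\alpha>1$, then $\varphi_\alpha$ is jointly concave and upper semicontinuous, and $\varphi_\alpha(u,u)\ge I(u)$.
\end{proposition}

The attainable pairs $(u,v)$ depend on $p_n$. For example, a uniform density forces $u=v$. A good policy must therefore steer the posterior to shapes that make favorable pairs available.

For a finitely supported distribution $\mu$ on operating points, let $I(\mu)$ and $J(\mu)$ denote the $\mu$-averages of $I$ and $J$. Define
\begin{equation}\label{eq:rate}
\Phi_\alpha=
\begin{cases}
\max_\mu\,\min\{I(\mu),\,\kappa J(\mu)\},&0<\alpha<1,\\[2pt]
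C,&\alpha=1,\\[2pt]
\max_{u,v}\,\varphi_\alpha(u,v),&1<\alpha<\infty,\\[2pt]
\max_u\sum_y\eta_u(y)\log\bigl(\max_kf_k(y)/\eta_u(y)\bigr),&\alpha=\infty,
\end{cases}
\end{equation}
and define the \emph{critical order}
\[
\alpha_c=\frac{C}{C+J^*},\qquad J^*=\max_kD(\eta^*\|f_k)\in(0,\infty].
\]
If $\alpha_c\le\alpha<1$, then $\kappa J^*\ge C$, so the point mass $\delta_{u^*}$ is optimal and $\Phi_\alpha=C$. A model that is not positive has $J^*=\infty$ and $\alpha_c=0$. For a positive model, $I$ and $J$ are continuous, so the pairs $(I(\mu),J(\mu))$ form a compact convex set. Hence all the maxima in \eqref{eq:rate} are attained. Our main result is the following.

\begin{proposition}[Optimal Cost for Every R\'enyi Order]\label{prop:main}
Let $\alpha\in(0,\infty]$. There is a constant $c$, depending only on $\alpha$ and the error model, such that for all $p_0$ and $N\ge1$,
\[
H_{\alpha\vee1}(p_0)-N\Phi_\alpha\ \le\ V^N_\alpha(p_0)\ \le\ H_\alpha(p_0)-N\Phi_\alpha+
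\begin{cases}c,&\alpha>\alpha_c,\\ c\sqrt N,&\alpha\le\alpha_c.\end{cases}
\]
The exact formula
\begin{equation}\label{eq:exact}
V^N_\alpha(p_0)=H_\alpha(p_0)-N\Phi_\alpha
\end{equation}
holds for $\alpha=1$ and $\alpha=\infty$. For $1<\alpha<\infty$, it holds for all $p_0$ and $N$ if and only if $\varphi_\alpha$ has a maximizer with $u=v$. For symmetric error models the uniform pair is such a maximizer.
\end{proposition}

Symmetry is meant as in \cite{Gallager}: the outputs split into blocks, in each of which the rows of the matrix $(f_k(y))$ are permutations of one another, and so are the columns. The case $\alpha=1$ is the result of \cite{DC}. The constant $c$ does not depend on the prior, the domain or the dimension.

\subsection{Policies for Orders Below One}\label{sec:sorted}

Let $\alpha<1$. To gain $\kappa J(u)$ in a stage, almost all of the escort mass must receive one particular label. The escort favors points of low posterior density, so we give that label to the least likely part of the domain.

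Fix a finitely supported $\mu$ with $I(\mu)>0$ and a number $b\ge H_\alpha(p_0)$. On $\{p_n>0\}$ define the \emph{score}
\[
s_n(x)=\log p_n(x)-(\log p_0(x)+b)^+ .
\]
The second term removes high peaks of the prior.

For each $u$ in the support of $\mu$, choose $k=k(u)$ such that $D(\eta_u\|f_k)=J(u)$ and $f_k$ is a vertex of the convex hull of the rows. This is possible because $D(\eta_u\|\cdot)$ is convex. Choose $\psi\in\mathbb R^{\mathcal Y}$ such that $\langle f_j,\psi\rangle$ is smallest at $j=k$ and takes distinct values on distinct rows. List the labels in nondecreasing order of $\langle f_j,\psi\rangle$, starting with $k$. Finally, let $\varepsilon$ be the smallest of $1/2$ and the positive numbers among the $u_{k(u)}$, and put $\varepsilon_n=\varepsilon/(N-n)^2$.

At stage $n+1$, the \emph{sorted policy} acts as follows.
\begin{enumerate}
\item Draw $u$ from $\mu$, independently of the past, and let $k=k(u)$. Put $u'=u$ if $u_k>0$. Otherwise put $u'=(1-\varepsilon_n)u+\varepsilon_ne_k$, where $e_k$ is the $k$th unit vector.
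\item Cut $\{p_n>0\}$, in order of increasing score, into regions of probabilities $u'_j$, taking the labels in the listed order. Level sets of the score are split as needed, and points with $p_n=0$ are labeled arbitrarily.
\end{enumerate}

\begin{proposition}[Sorted Policy]\label{prop:sorted}
Let $\alpha<1$, and suppose that the model is positive or that $\mu=\delta_{u^*}$. Then the sorted policy satisfies
\[
E[H_\alpha(p_N)]\le b-N\min\{I(\mu),\kappa J(\mu)\}+
\begin{cases}c,&\kappa J(\mu)>I(\mu),\\ c\sqrt N,&\kappa J(\mu)\le I(\mu),\end{cases}
\]
where $c$ does not depend on $N$, $\X$, $p_0$ or $b$.
\end{proposition}

The critical order marks the point below which the optimal policies of \cite{DC} must be abandoned.

\begin{corollary}\label{cor:shannon}
(a) Suppose that some maximizer of $I$ has full support, as is the case for any Boolean sensor. Then one deterministic policy, independent of $N$ and $\alpha$, is exactly optimal for Shannon entropy and satisfies $E[H_\alpha(p_N)]=V_\alpha^N(p_0)+O(1)$ for each $\alpha\in(\alpha_c,1)$.

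(b) If $\alpha<\alpha_c$, then $\kappa J^*<\Phi_\alpha<C$, and every policy that is optimal for Shannon entropy satisfies $E[H_\alpha(p_N)]\ge H_1(p_0)-N\kappa J^*$.
\end{corollary}

\subsection{Policies for Orders Above One}

Let $1<\alpha<\infty$, and let $(u,v)$ maximize $\varphi_\alpha$. If $\eta_u=\eta_v$, then $(v,v)$ is also a maximizer, and (F3) realizes it at every stage. Suppose that $\eta_u\ne\eta_v$. We set aside part of the domain as a reserve, label it with frequencies $v$, and label the rest with frequencies $u$. When the object appears to lie in the reserve, we choose a new one.

Let $\omega=(\beta_n,U_n,U_n')_{n\le N}$ have independent entries, where $\beta_n$ is a fair bit, $U_n\sim u$ and $U'_n\sim v$. By (F3) there is a measurable map $x\mapsto\omega(x)$ that has this law under both $p_0$ and $p_0^\alpha/\int p_0^\alpha$. Divide the stages into consecutive epochs. An epoch that begins at stage $t$ ends at the first $n\ge t$ for which
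\[
\prod_{i=t}^n\eta_v(Y_i)\ge2\prod_{i=t}^n\eta_u(Y_i).
\]
At stage $n$ of this epoch, the \emph{reserve policy} gives $x$ the label $U'_n(x)$ if $\beta_t(x)=1$, and the label $U_n(x)$ otherwise.

\begin{proposition}[Reserve Policy]\label{prop:reserve}
The reserve policy satisfies $E[H_\alpha(p_N)]\le H_\alpha(p_0)-N\Phi_\alpha+c$, where $c$ does not depend on $N$, $\X$ or $p_0$.
\end{proposition}

\subsection{A Lower Bound on the Remainder}

The bounded remainder in Proposition \ref{prop:main} does not extend to $\alpha=\alpha_c$, and the order $\sqrt N$ cannot be lowered in general.

\begin{proposition}\label{prop:sharp}
There is a positive error model with three labels and three outputs, and there are constants $c,c'>0$, such that for the uniform prior on $[0,1]$ and all $N$,
\[
V^N_{\alpha_c}(p_0)\ge-N\Phi_{\alpha_c}+c\sqrt N-c'.
\]
\end{proposition}

\section{Boolean Multi-Sensor Search with R\'enyi Objectives}\label{sec:team}

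Suppose that $M$ sensors each query one subset at every stage. Sensor $m$ has rows $f^{(m)}_0\ne f^{(m)}_1$, and the measurements are conditionally independent. As observed in \cite{DC}, the team is a multi-region sensor with $2^M$ labels and product rows, so Section \ref{sec:single} applies. For Shannon entropy, the team problem splits into $M$ separate problems \cite[Proposition 3.4]{DC}. Below order one, the sensors remain coupled through one scalar.

A superscript $(m)$ refers to sensor $m$ used alone. For $\alpha<1$ and $t\in[0,1]$, let
\[
\Lambda^{(m)}(t)=\max_{k\in\{0,1\}}\max_u\Bigl[t\,I^{(m)}(u)+(1-t)\,\alpha\sum_{j=0}^1u_jD\bigl(f^{(m)}_j\|f^{(m)}_k\bigr)\Bigr].
\]
The inner maximization is concave and has one free variable.

\begin{proposition}\label{prop:team}
Suppose that all $M$ error models are positive. If $\alpha\ge1$, the rate of the team is $\Phi_\alpha=\sum_m\Phi^{(m)}_\alpha$. If $\alpha<1$, then
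\[
\Phi_\alpha=\min_{0\le t\le1}\sum_m\Lambda^{(m)}(t)\ \ge\ \sum_m\min_{0\le t\le1}\Lambda^{(m)}(t)=\sum_m\Phi^{(m)}_\alpha,
\]
with equality if and only if the functions $\Lambda^{(m)}$ have a common minimizer.
\end{proposition}

If one sensor has a zero in its error model, then so does the team. In that case $\alpha_c=0$, and the team attains its full capacity at every order $\alpha<1$, however weak that sensor is.

\section{Numerical Examples with Binary Symmetric Sensors}\label{sec:num}

Consider a Boolean sensor whose answer is flipped with probability $r\in(0,1/2)$, and let $h$ be the binary entropy. By symmetry we may take $\pi=\eta_u(1)\in[1/2,1-r]$. Then
\[
I=h(\pi)-h(r),\qquad I+J=(\pi-r)\log\frac{1-r}{r}.
\]
For any $\mu$ we have $\min\{I,\kappa J\}\le\min\{I,\alpha(I+J)\}$, with equality when $I=\alpha(I+J)$. As a function of $\pi$, $I$ is concave and decreasing, while $I+J$ is affine and increasing. Hence, for $\alpha<\alpha_c$, a single operating point is optimal, and $\Phi_\alpha$ is the common value of the two sides of
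\[
h(\pi)-h(r)=\alpha(\pi-r)\log\frac{1-r}{r}.
\]
For $1<\alpha<\infty$, formula \eqref{eq:exact} holds with $\Phi_\alpha=\log2+\frac1{\alpha-1}\log(r^\alpha+(1-r)^\alpha)$. For $r=0.2$, one of the models simulated in \cite{DC}, we get $\alpha_c\approx0.463$ and the following rates in nats per stage.
\begin{center}
\begin{tabular}{c||c|c|c|c|c}
\hline
$\alpha$&$0.1$&$0.25$&$[\alpha_c,1]$&$2$&$\infty$\\\hline
$\Phi_\alpha$&$0.075$&$0.153$&$0.193$&$0.307$&$0.470$\\\hline
\end{tabular}
\end{center}
At $\alpha=0.25$, a policy that is optimal for Shannon entropy has rate at most $\kappa J^*\approx0.074$, less than half of the optimum.

Now add a sensor that answers correctly with probability $0.01$ and otherwise reports an erasure. Its rate is about $0.007$ for all $\alpha\le1$. At $\alpha=0.1$ the two individual rates sum to about $0.082$, while the team has rate about $0.200$.

\section{Conclusion}\label{sec:concl}

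We determined the optimal rate of multi-region noisy search for every R\'enyi order, with a bounded remainder above the critical order. Three features of the Shannon case turn out to depend on the order. The rate need not be the capacity, capacity-achieving operating points can be strictly suboptimal, and a team can exceed the sum of its members' rates.

Some questions remain. For $\alpha\le\alpha_c$, the bound $O(\sqrt N)$ is sharp over the class of all error models, but we have not found the true order of the remainder for each model. Our proofs also use a finite output alphabet, so Gaussian measurements would need further estimates.

\section*{Appendix}

The letter $c$ denotes positive constants that may change from line to line and do not depend on $N$, $\X$, $p_0$ or $b$. We use the following consequence of Burkholder's inequality \cite{Burkholder}: for $q\ge2$, a sum of $\tau$ martingale differences that are uniformly bounded in $L^q$ has $L^q$ norm at most $c\sqrt\tau$.

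\begin{proof}[\bf Proof of Proposition \ref{prop:step}]
Raising \eqref{eq:bayes} to the power $\alpha$ and integrating gives \eqref{eq:step}, and $Y_{n+1}$ has conditional law $\eta_u$.

For $\alpha<1$, the inequality $\log\rho_v\ge\alpha\sum_kv_k\log f_k$ gives $\varphi_\alpha(u,v)\le\kappa\sum_kv_kD(\eta_u\|f_k)\le\kappa J(u)$.

For $\alpha>1$, write $\varphi_\alpha=\frac\alpha{\alpha-1}\sum_y\eta_u\log(\rho_v^{1/\alpha}/\eta_u)$. The function $(\eta,R)\mapsto\eta\log(R/\eta)$ is concave, upper semicontinuous and nondecreasing in $R$, and $v\mapsto\rho_v(y)^{1/\alpha}$ is concave and continuous. This gives the first two claims. Finally, apply Jensen's inequality for the logarithm to
\[
\frac{\rho_u(y)}{\eta_u(y)^\alpha}=\sum_k\frac{u_kf_k(y)}{\eta_u(y)}\Bigl(\frac{f_k(y)}{\eta_u(y)}\Bigr)^{\alpha-1}
\]
to obtain $\varphi_\alpha(u,u)\ge I(u)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:main}]
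The case $\alpha=1$ is (F1). We use Propositions \ref{prop:sorted} and \ref{prop:reserve}, which are proved independently below.

\emph{Orders $\alpha<1$.} Fix a deterministic policy, and let $\mu$ be the law of its operating point at a uniformly chosen stage. This law has finite support. By $H_\alpha\ge H_1$ and (F1), we have $E[H_\alpha(p_N)]\ge H_1(p_0)-NI(\mu)$. By Proposition \ref{prop:step}, we also have $E[H_\alpha(p_N)]\ge H_\alpha(p_0)-N\kappa J(\mu)$. Therefore
\begin{equation}\label{eq:converse}
E[H_\alpha(p_N)]\ge H_1(p_0)-N\min\{I(\mu),\kappa J(\mu)\},
\end{equation}
which proves the lower bound. For the upper bound, apply Proposition \ref{prop:sorted} with $b=H_\alpha(p_0)$. If $\alpha>\alpha_c$, take $\mu=\delta_{u^*}$, for which $\kappa J(\mu)>I(\mu)$. If $\alpha\le\alpha_c$, the model is positive, and we take a maximizer in \eqref{eq:rate}. It has $I(\mu)\ge\Phi_\alpha\ge\min\{C,\kappa J^*\}>0$.

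\emph{Orders $1<\alpha<\infty$.} The lower bound follows from Proposition \ref{prop:step}. If there is a maximizer $(v,v)$, then (F3), applied to $p_n$ and $p_n^\alpha$, realizes it at every stage, and \eqref{eq:exact} follows. Otherwise every maximizer has $\eta_u\ne\eta_v$, and Proposition \ref{prop:reserve} gives the upper bound. In that case \eqref{eq:exact} fails for the uniform prior and $N=1$, where the best reduction is $\max_u\varphi_\alpha(u,u)<\Phi_\alpha$.

For a symmetric model and uniform $u=v$, both $\eta_u$ and $\rho_v$ are positive and constant on each block of outputs. The derivatives
\begin{equation}\label{eq:grad}
(\alpha-1)\frac{\partial\varphi_\alpha}{\partial u_j}=\sum_yf_j\log\frac{\rho_v}{\eta_u^\alpha}-\alpha,
\qquad
(\alpha-1)\frac{\partial\varphi_\alpha}{\partial v_j}=\sum_y\frac{\eta_uf_j^\alpha}{\rho_v}
\end{equation}
then do not depend on $j$. By concavity, the uniform pair is a maximizer.

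\emph{Order $\infty$.} By \eqref{eq:bayes},
\[
\esssup p_{n+1}\le\frac{\max_kf_k(Y_{n+1})}{\eta_u(Y_{n+1})}\,\esssup p_n,
\]
which gives the lower bound. Now fix $u$ of full support and $\gamma\in(0,1)$. Split both $\{p_n>\gamma\esssup p_n\}$ and its complement in the proportions $u$ of their posterior mass. Each region meets the first set in positive measure, so the reverse inequality holds up to the factor $\gamma$. Let $\gamma\to1$ and let $u$ approach a maximizer in \eqref{eq:rate}. The objective there is continuous, so \eqref{eq:exact} follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:sorted}]
Let $\mathcal F_n$ be generated by the draws and measurements of the first $n$ stages. The operating points satisfy $u'\ge u/2$, $u'_k\ge\varepsilon_n$ and $\|u'-u\|_1\le2\varepsilon_n$. Under either hypothesis, $\eta_{u'}$ is bounded away from zero. Hence there is a constant $B$ with $|\log(f_j(y)/\eta_{u'}(y))|\le B$ whenever $f_j(y)>0$. In particular, $p_{n+1}\le e^Bp_n$, and $|s_{n+1}-s_n|\le B$ on $\{p_{n+1}>0\}$. Define
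\[
F_n(\ell)=\int_{\{s_n\le\ell\}}p_n,\qquad \bar s_n=\int p_ns_n,\qquad
G_n=\int_{\mathbb R}g(F_n(\ell))\,d\ell,\qquad g(a)=(a(1-a))^{1/12}.
\]
Thus $G_n$ measures the spread of the score under the posterior. Since $s_0=\min\{\log p_0,-b\}$, we have $F_0(-b)=1$, and for $t>0$,
\[
F_0(-b-t)\le e^{-(1-\alpha)(b+t)}\int p_0^\alpha\le e^{-(1-\alpha)t}.
\]
It follows that
\begin{equation}\label{eq:init}
G_0\le\frac{12}{1-\alpha},\qquad -b-\frac1{1-\alpha}\le\bar s_0\le-b .
\end{equation}

\emph{Step 1: each stage tests every score threshold.} Put $\tilde F(\ell)=\int_{\{s_n\le\ell\}}p_{n+1}$. We claim that there is a constant $\theta<1$ such that
\begin{equation}\label{eq:contract}
E[g(\tilde F(\ell))^6\mid\mathcal F_n]\le\theta\,g(F_n(\ell))^6\quad\text{for all }\ell .
\end{equation}
Let $a=F_n(\ell)$. Both sides vanish if $a\in\{0,1\}$, so assume $0<a<1$, and condition also on $u$. Divide $[0,1]$ into consecutive intervals of lengths $u'_j$ in the listed order, and let $j(t)$ be the label at $t$. Because the regions are sorted, the laws of $Y_{n+1}$ given $s_n(X)\le\ell$ and given $s_n(X)>\ell$ are
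\[
\eta^-=\frac1a\int_0^af_{j(t)}\,dt,\qquad\eta^+=\frac1{1-a}\int_a^1f_{j(t)}\,dt .
\]
By Bayes' rule, the conditional mean of $g(\tilde F(\ell))^6$ is $g(a)^6\sum_y\sqrt{\eta^-(y)\eta^+(y)}$. The sum is at most $(1-\|\eta^+-\eta^-\|_1^2/4)^{1/2}\le1$.

The function $w(t)=\langle f_{j(t)},\psi\rangle$ is nondecreasing. Let $\bar w$ be its mean. Then
\[
\Gamma(a):=\int_0^a(\bar w-w)=a(1-a)\langle\eta^+-\eta^-,\psi\rangle
\]
is concave in $a$ and vanishes at $0$ and $1$. So $\Gamma(a)\ge a(1-a)\max\Gamma$, and
\[
\langle\eta^+-\eta^-,\psi\rangle\ge\max\Gamma=\frac12\int_0^1|w-\bar w|\ge\frac14\min_{z\in\mathbb R}\sum_ju_j\,|\langle f_j,\psi\rangle-z| .
\]
If $I(u)>0$, then $u$ charges two distinct rows, so the last expression is a positive constant. Then $\|\eta^+-\eta^-\|_1$ is bounded below uniformly in $a$, $n$ and $N$. Such $u$ have positive $\mu$-probability, so averaging over $u$ proves \eqref{eq:contract}.

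\emph{Step 2: the spread stays bounded.} We have $\tilde F(\ell-B)\le F_{n+1}(\ell)\le\tilde F(\ell+B)$. Let $z$ be a median of $\tilde F$. The function $g$ increases on $[0,1/2]$ and decreases on $[1/2,1]$. Hence $g(F_{n+1}(\ell))$ is at most $g(\tilde F(\ell+B))$ for $\ell<z-B$, at most $g(\tilde F(\ell-B))$ for $\ell>z+B$, and at most $1$ in between. Therefore $G_{n+1}\le\int g(\tilde F(\ell))\,d\ell+2B$.

By the conditional Minkowski integral inequality and \eqref{eq:contract}, $E[(\int g(\tilde F))^6\mid\mathcal F_n]\le\theta G_n^6$. Thus $\|G_{n+1}\|_6\le\theta^{1/6}\|G_n\|_6+2B$, and \eqref{eq:init} gives
\begin{equation}\label{eq:G}
\|G_n\|_6\le c\quad\text{for all }n\le N.
\end{equation}

Next, write
\[
\bar s_{n+1}-\bar s_n=\int p_{n+1}(s_{n+1}-s_n)+\int p_{n+1}(s_n-\bar s_n).
\]
Given $\mathcal F_n$ and $u$, the first term has mean $I(u')$ and the second has mean zero. Comparing the score with an independent copy gives $\int p_n|s_n-\bar s_n|\le2\int F_n(1-F_n)\le2G_n$. Also, $I$ is Lipschitz where the output distribution is bounded away from zero. Hence
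\begin{equation}\label{eq:mean}
|\bar s_{n+1}-\bar s_n|\le B+2e^BG_n,\qquad
\bigl|E[\bar s_{n+1}-\bar s_n\mid\mathcal F_n]-I(\mu)\bigr|\le c\varepsilon_n .
\end{equation}

\emph{Step 3: a large entropy gap puts the escort in the first region.} Define
\[
\Delta_n=H_\alpha(p_n)+\bar s_n,\qquad T_n=\varepsilon_n^{-1/12}G_n+\frac{\log(1/\varepsilon_n)}{1-\alpha},\qquad
\ell_n=\inf\{\ell:F_n(\ell)\ge\varepsilon_n\}.
\]
For $\ell\ge\ell_n$ we have $1-F_n(\ell)\le\varepsilon_n^{-1/12}g(F_n(\ell))$. Therefore
\[
\bar s_n-\ell_n\le\int_{\ell_n}^\infty(1-F_n)\le\varepsilon_n^{-1/12}G_n .
\]
Region $k=k(u)$ has the lowest scores and has probability at least $\varepsilon_n$. So every point of $\{p_n>0\}$ outside it satisfies $\log p_n\ge s_n\ge\ell_n$, and thus $p_n^\alpha\le e^{-(1-\alpha)\ell_n}p_n$. Consequently
\[
1-v_k\le e^{-(1-\alpha)(\ell_n+H_\alpha(p_n))}\le e^{-(1-\alpha)(\Delta_n-\varepsilon_n^{-1/12}G_n)} .
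\]
In particular, $\Delta_n\ge T_n$ implies $1-v_k\le\varepsilon_n$, whichever $u$ is drawn, and then $\rho_v\le f_k^\alpha+\varepsilon_n$. By \eqref{eq:step}, for any fixed $\zeta\ge0$,
\begin{equation}\label{eq:xi}
\Delta_n\ge T_n\quad\Longrightarrow\quad
\Delta_{n+1}-\Delta_n\le\xi_n:=\frac1{1-\alpha}\log\frac{f_k(Y_{n+1})^\alpha+\zeta+\varepsilon_n}{\eta_{u'}(Y_{n+1})^\alpha}+\bar s_{n+1}-\bar s_n .
\end{equation}
Put
\[
\delta=\frac1{1-\alpha}\sum_u\mu(u)\sum_y\eta_u(y)\log\frac{\eta_u(y)^\alpha}{f_{k(u)}(y)^\alpha+\zeta}-I(\mu).
\]
For a positive model take $\zeta=0$, so that $\delta=\kappa J(\mu)-I(\mu)$. Otherwise $\mu=\delta_{u^*}$ and $f_k$ has a zero, so we can fix $\zeta>0$ small enough that $\delta>0$. In both cases the logarithm in $\xi_n$ is bounded, and its conditional mean is Lipschitz in $(u',\varepsilon_n)$. By \eqref{eq:G} and \eqref{eq:mean},
\[
E[\xi_n\mid\mathcal F_n]\le-\delta+c\varepsilon_n,\qquad\|\xi_n\|_6\le c .
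\]
So the martingale $Q_n=\sum_{i<n}(\xi_i-E[\xi_i\mid\mathcal F_i])$ satisfies $\|Q_N-Q_n\|_6\le c\sqrt{N-n}$.

\emph{Step 4: the final gap.} Let $\sigma$ be the last $n\le N-1$ with $\Delta_n<T_n$. It exists because $\Delta_0\le0<T_0$. By \eqref{eq:step}, $H_\alpha$ increases by at most $\kappa B$ in one stage, so $\Delta_{\sigma+1}\le T_\sigma+2e^BG_\sigma+c$. Sum \eqref{eq:xi} over $\sigma<n<N$, use $\sum_n\varepsilon_n\le1$, and maximize over the possible values $\tau$ of $N-\sigma$. This gives the pathwise bound
\[
\Delta_N\le c+\max_{1\le\tau\le N}\bigl(R_\tau+Q_N-Q_{N-\tau+1}-\delta\tau\bigr),\qquad R_\tau=T_{N-\tau}+2e^BG_{N-\tau}.
\]
By \eqref{eq:G} and $\varepsilon_{N-\tau}=\varepsilon/\tau^2$, we have $\|R_\tau\|_6\le c\tau^{1/6}$.

If $\delta>0$, use $(x-a)^+\le x^6/a^5$ for $a>0$ to get
\[
E[\Delta_N]\le c+\sum_{\tau\ge1}\frac{c\,\tau^3}{(\delta\tau)^5}\le c .
\]
If $\delta\le0$, then $E[\max_\tau R_\tau]\le(\sum_\tau E[R_\tau^6])^{1/6}\le cN^{1/3}$, and Doob's inequality gives $E[\max_n|Q_n|]\le c\sqrt N$. Hence $E[\Delta_N]\le-\delta N+c\sqrt N$.

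Finally, $H_\alpha(p_N)=\Delta_N-\bar s_N$, and $E[\bar s_N]\ge-b+NI(\mu)-c$ by \eqref{eq:init} and \eqref{eq:mean}. Both cases of the proposition follow.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:shannon}]
(a) Use the sorted policy with $\mu=\delta_{u^*}$ and $b=\log|\X|$, where $u^*$ has full support. Then $u'=u^*$ at every stage, and the policy does not depend on $N$ or $\alpha$. Apply (F1), Proposition \ref{prop:sorted} and the lower bound in Proposition \ref{prop:main}.

(b) By (F1), an optimal policy for Shannon entropy almost surely uses only maximizers of $I$. These all have $J=J^*$ by (F2), so \eqref{eq:converse} gives the stated bound. Likewise $I(\mu)=C$ forces $\kappa J(\mu)=\kappa J^*<C$, so $\Phi_\alpha<C$. The identity
\begin{equation}\label{eq:identity}
I(u)+D(\eta_u\|f_k)=\sum_ju_jD(f_j\|f_k)
\end{equation}
shows that $J(e_j)\ge C+J^*$ for some $j$. Moving a small amount of weight in $\mu$ from $u^*$ to $e_j$ increases $J(\mu)$ while keeping $I(\mu)>\kappa J(\mu)$. Hence $\Phi_\alpha>\kappa J^*$.
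\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:reserve}]
Let $\nu$ be the number of epochs begun by stage $N$. Let $\chi_n=\beta_t(X)$, where $t$ is the first stage of the epoch containing $n$. The measurements before stage $t$ are independent of the entries of $\omega(X)$ with index at least $t$. So, given those measurements, the bit of a new epoch is fair. During the epoch, the outputs are drawn independently from $\eta_u$ if the bit is $0$, and from $\eta_v$ if it is $1$.

If the bit is $0$, the ratio $\prod_i\eta_v(Y_i)/\eta_u(Y_i)$ is a nonnegative supermartingale starting at $1$, and it reaches $2$ with probability at most $1/2$. Each epoch thus ends with conditional probability at most $3/4$, and $E[\nu]\le4$. If the bit is $1$, the logarithm of the ratio is a random walk whose steps take finitely many values in $(-\infty,\infty]$ and have mean $D(\eta_v\|\eta_u)>0$. Its expected time $\bar\tau$ to reach $\log2$ is finite. Therefore
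\[
\sum_{n=1}^NP(\chi_n=1)\le\tfrac12\,\bar\tau\,E[\nu]\le2\bar\tau .
\]

Fix an output sequence $y^N$ of probability $P(y^N)>0$. It determines the epochs. Restrict the integral of $p_N^\alpha$ to points whose bit is $1$ in all $\nu$ epochs. Since $\omega$ has the product law under $p_0^\alpha/\int p_0^\alpha$,
\[
\int p_N^\alpha\ \ge\ 2^{-\nu}\,P(y^N)^{-\alpha}\prod_{n=1}^N\rho_v(y_n)\int p_0^\alpha .
\]
Each $\rho_v(y_n)$ is positive, because $\varphi_\alpha(u,v)>-\infty$ forces the support of $\eta_u$ into that of $\eta_v$.

Take logarithms and expectations. With $\mathcal H$ denoting discrete Shannon entropy, $-E[\log P(Y^N)]\ge\sum_n\mathcal H(Y_n\mid Y^{n-1},\chi_n)$. Given $(Y^{n-1},\chi_n)$, the law of $Y_n$ is $\eta_u$ if $\chi_n=0$ and $\eta_v$ if $\chi_n=1$. Hence
\[
H_\alpha(p_0)-E[H_\alpha(p_N)]\ge\sum_{n=1}^N\bigl[P(\chi_n=0)\varphi_\alpha(u,v)+P(\chi_n=1)\varphi_\alpha(v,v)\bigr]-\frac{4\log2}{\alpha-1}.
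\]
Since $\varphi_\alpha(v,v)\ge0$, the sum is at least $(N-2\bar\tau)\Phi_\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:sharp}]
For small $z>0$, take
\[
f_1=(0.8,\,0.1,\,0.1),\qquad f_2=(0.1,\,0.8,\,0.1),\qquad f_3=\bigl(\tfrac{1-z}2,\,\tfrac{1-z}2,\,z\bigr).
\]
The vector $u^*=(\frac12,\frac12,0)$ has output distribution $\eta^*=(0.45,0.45,0.1)$. It maximizes $I$ by (F2), because $D(f_1\|\eta^*)=D(f_2\|\eta^*)>0.3>\log(10/9)\ge D(f_3\|\eta^*)$. As $z\to0$, the divergence $D_*=D(f_1\|f_3)=D(f_2\|f_3)$ tends to infinity, while the other divergences between rows stay bounded. For small $z$, then, $D_*$ is the largest of them, and \eqref{eq:identity} gives $\alpha_c=C/D_*<1/2$. Set $\alpha=\alpha_c$, so that $\Phi_\alpha=C$.

Fix a deterministic policy, let $w_{n,k}$ be the Lebesgue measure of $A_n^{(k)}$, and define
\[
W_1=\sum_{n=1}^N\log\frac{f_{Z_n}(Y_n)}{\eta^*(Y_n)},\qquad
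W_2=\alpha\sum_{n=1}^N\sum_kw_{n,k}\log\frac{f_{Z_n}(Y_n)}{f_k(Y_n)} .
\]
Put $S=H_\alpha(p_N)+\log p_N(X)$ and $L=\log\bigl(P(Y^N)/\prod_n\eta^*(Y_n)\bigr)$. We have $E[e^{-(1-\alpha)S}]=E[e^{-L}]=1$, so the negative parts of $S$ and $L$ have bounded means. Bayes' rule gives $H_\alpha(p_N)=S+L-W_1$. Jensen's inequality gives $(1-\alpha)H_\alpha(p_N)\ge\alpha\int_0^1\log p_N$, and hence
\[
H_\alpha(p_N)\ge\alpha S-\alpha\log p_N(X)+\alpha\int_0^1\log p_N=\alpha S-W_2 .
\]
Therefore $E[H_\alpha(p_N)]\ge-E[\min\{W_1,W_2\}]-c$.

Condition on $(X,Y^{n-1})$, and let $j=Z_n$. The $n$th term of $W_1$ has mean $D(f_j\|\eta^*)\le C$, and that of $W_2$ has mean at most $\alpha D_*=C$. So $W_i\le NC+\tilde W_i$, where $\tilde W_i$ is the sum of the conditionally centered terms. With $\tilde W=\tilde W_1-\tilde W_2$, we get
\[
E[\min\{W_1,W_2\}]\le NC-\tfrac12E|\tilde W| .
\]
The $n$th increment of $\tilde W$ is the centered value of $\lambda(Y_n)$, where
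\[
\lambda(y)=(1-\alpha)\log f_j(y)-\log\eta^*(y)+\alpha\sum_kw_{n,k}\log f_k(y).
\]
If $j\in\{1,2\}$, then $|\lambda(1)-\lambda(2)|\ge(1-2\alpha)\log8>0$. If $j=3$, then $f_k(3)\le f_k(1)$ for all $k$ gives
\[
\lambda(3)-\lambda(1)\le\tfrac12\log\frac{2z}{1-z}+\log4.5<0
\]
for small $z$. The increments are thus bounded, and their conditional variances are bounded away from zero, uniformly over policies. So $E[\tilde W^2]\ge cN$ and $E[\tilde W^4]\le cN^2$. H\"older's inequality gives $E|\tilde W|\ge E[\tilde W^2]^{3/2}/E[\tilde W^4]^{1/2}\ge c\sqrt N$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:team}]
Let $1<\alpha<\infty$. By concavity and \eqref{eq:grad}, a pair $(u,v)$ is optimal for a positive model if and only if, for all $j$,
\[
\sum_yf_j\log\frac{\rho_v}{\eta_u^\alpha}\le(\alpha-1)\varphi_\alpha(u,v),\qquad\sum_y\frac{\eta_uf_j^\alpha}{\rho_v}\le1 .
\]
Take $u$ and $v$ to be the products of the individual optimizers. Both sides of the first condition add over sensors, and the left side of the second multiplies. So the product pair is optimal, and the rates add.

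For $\alpha\in\{1,\infty\}$, the objective is the entropy of $\eta_u$ plus a sum of terms that each depend on one marginal of $u$. Entropy is subadditive, with equality for product distributions, so the rates add again.

Let $\alpha<1$. For any positive model, the minimax theorem gives
\[
\Phi_\alpha=\min_{0\le\lambda\le1}\ \max_{k,u}\ \bigl[\lambda I(u)+(1-\lambda)\kappa D(\eta_u\|f_k)\bigr].
\]
Put $t=(\lambda-\alpha)/(1-\alpha)$. By \eqref{eq:identity}, the bracket equals $tI(u)+(1-t)\alpha\sum_ju_jD(f_j\|f_k)$. Call its maximum $\Lambda(t)$. For $t<0$, taking $u$ to be a unit vector shows that $\Lambda(t)\ge\alpha\max_{j,k}D(f_j\|f_k)=\Lambda(0)$. Hence $\Phi_\alpha=\min_{0\le t\le1}\Lambda(t)$.

For the team, the divergence term is a sum over sensors, and its $m$th summand depends only on the $m$th marginal of $u$ and the $m$th coordinate of $k$. Also, $I(u)$ is at most the sum of the marginal mutual informations, with equality for product $u$. Thus $\Lambda=\sum_m\Lambda^{(m)}$ on $[0,1]$, and the remaining claims follow.
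\end{proof}

\end{document}
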